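# The Distribution of Influence in Directed Small-World Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusively coupled units relax to a weighted average of their initial states. The weights, or influences, form the left null vector of the graph Laplacian, and the mean field theory of small worlds makes them all equal. Here we determine their distribution in directed Watts–Strogatz networks of size $N$, in-degree $k$ and topological randomness $q$. For weak rewiring, $qk^4\to0$ with $qkN\to\infty$, we prove convergence to an explicit law that has no parameters. A fraction $(3-\sqrt5)/2$ of the nodes has vanishing influence relative to the average. For independent, identically distributed initial states, the variance of the final state is $44/5$ times its mean field value. In the same regime, for $k\ge4$, the influences separate into levels of order $(qk^4)^j/N$, whose populations follow a cubic recursion. We also obtain a limit law for every fixed $k$ and $q>0$, and show that these laws approach the mean field prediction as $qk^4\to\infty$.

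## I. Introduction

Synchronization, diffusion and consensus formation on networks are governed by graph Laplacians [1]. The nonzero eigenvalues determine how fast such a process relaxes. The state it relaxes *to* is determined by the left eigenvector of the eigenvalue zero. This vector measures the influence of each unit on the outcome. It decides how well a group averages its information [2] and how strongly a synchronized population fluctuates under noise [3].

For small-world networks [4], Grabow, Grosskinsky, Kurths and Timme [5] approximate the spectrum by replacing the rewired network with its circulant average. They find the approximation particularly accurate for directed networks, and note that it cannot resolve eigenvectors. In particular, it gives every node the influence $1/N$. This is exact for connected undirected networks. We ask what the influences are in directed ones.

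The closest earlier work is by Masuda, Kawamura and Kori [6]. They count spanning trees on rings with one or two directed shortcuts and observe that whole segments between shortcuts can have very little influence. For the directed configuration model, Bordenave, Caputo and Salez [7] characterize the stationary weights by a distributional fixed point. Extreme weights are known for fully random digraphs of fixed out-degree [8]. For undirected Watts–Strogatz graphs, the local limit [9] and a semicircle law at large degree [10] have been established. To our knowledge, no limit law for the influences in a directed small world was known.

Here we derive this law and solve it in closed form for weak rewiring. Section II defines the model and states the results. Section III reduces the problem to a Markov chain on the shortcuts. Section IV shows that the influence is asymptotically a local quantity, adapting the characteristic polynomial method of [11, 12]. We solve the limiting equation in Section V, order the nodes of small influence in Section VI, and recover the mean field in Section VII. Section VIII gives a summary.

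## II. Relaxation to consensus

### A. Directed rewiring and influence

We use the directed model of [5] and write $i\to j$ if node $i$ receives input from node $j$. On the ring $\mathbb Z_N$, start with the edges $i\to i+r$ for $0<|r|\le k/2$, where $k\ge2$ is even. Every edge is cut independently with probability $q$. Each node then replaces its cut edges by edges to uniformly chosen nodes, avoiding self-loops and double edges.

The Laplacian $\Lambda$ in

$$\frac{dx_i}{dt}=\sum_{j:\,i\to j}(x_j-x_i)=(\Lambda x)_i \tag{II.1}$$

generates a random walk along the arrows. If its stationary distribution $\pi$ is unique, every $x_i(t)$ tends to $\sum_j\pi_jx_j(0)$. We call $\pi_i$ the *influence* of node $i$. For independent initial states of unit variance, the final state has variance $\sum_i\pi_i^2$. Mean field theory predicts $N\pi_i=1$ and $N\sum_i\pi_i^2=1$.

### B. Limit laws

Put

$$\rho=qk,\qquad \bar M=qkN,\qquad \varepsilon=qk^4,\qquad \gamma=\frac{\sqrt5-1}{2}.$$

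Thus $\rho$ is the density of shortcuts and $\bar M$ their mean number. By *weak rewiring* we mean any sequence of parameters with $\varepsilon\to0$ and $\bar M\to\infty$. The degree may be fixed or grow.

**Theorem 1.** *For weak rewiring, $\pi$ is unique with probability tending to one. The empirical distribution of the numbers $N\pi_i$ converges weakly, in probability, to the law of a variable $X\ge0$ with*

$$\mathbb E e^{-sX}=\int_0^\infty\!\!\int_0^\infty \exp\Big\{-(a+b)\Big[1+\psi\Big(\frac{2sab}{a+b}\Big)\Big]\Big\}\,da\,db, \tag{II.2}$$

*where $\psi:[0,\infty)\to[0,\gamma)$ is the inverse of*

$$s=2\psi\,(1-\psi/\gamma)^{-1-2/\sqrt5}\,(1+\gamma\psi)^{-1+2/\sqrt5}. \tag{II.3}$$

*This law satisfies, for a constant $C>0$,*

$$\mathbb P(X=0)=\frac{3-\sqrt5}{2},\qquad \mathbb P(0<X\le t)\sim Ct^{5-2\sqrt5}\quad(t\downarrow0).$$

*Moreover, $N\sum_i\pi_i^2\to44/5$ in probability.*

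The second result resolves the atom at zero. Set $p_{-1}=1$ and let $p_j$ be the smallest positive root of

$$p_j(2-p_j)^2=p_{j-1},\qquad j\ge0. \tag{II.4}$$

**Theorem 2.** *Assume weak rewiring and $k\ge4$. Let $c_N\to\infty$ with $c_N\varepsilon\to0$. For every fixed $j\ge0$, the fraction of nodes with*

$$\varepsilon^j/c_N\le N\pi_i\le c_N\,\varepsilon^j$$

*converges in probability to $p_{j-1}-p_j$. These limits sum to one.*

| Order of $N\pi_i$ | $1$ | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon^3$ |
|---|---|---|---|---|
| Fraction of nodes | 0.618 | 0.275 | 0.079 | 0.020 |

**Theorem 3.** *Fix $k$ and $q\in(0,1]$, and let $N\to\infty$. Then $\pi$ is unique with probability tending to one. The empirical distribution of $N\pi_i$ and its second moment converge in probability to those of the variable $X_{k,q}$ constructed in Section IV C. Furthermore:*

- *if $qk^4\to0$, then $X_{k,q}\to X$ in law and $\mathbb EX_{k,q}^2\to44/5$;*
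- *if $qk^4\to\infty$, then $\mathbb E(X_{k,q}-1)^2\to0$.*

## III. Reduction to the shortcuts

Sections III and IV treat weak rewiring and fixed parameters together. In both cases $\rho$ and $\varepsilon$ are bounded, and $N/k^3=\bar M/\varepsilon\to\infty$. Constants $c,C$ do not depend on $N$. We write $\asymp$ for equality up to such constants and $O_P(1)$ for boundedness in probability.

### A. The shortcut chain

Let $M$ be the number of cuts, so that $M/\bar M\to1$ in probability. We work on the event $M\ge1$. A cut $e$ is located at its *tail* $i_e$ and is replaced by the shortcut $i_e\to y_e$. We call $y_e$ its *tip*.

We may take the tips independent and uniform on $\mathbb Z_N$. Given the cuts, such tips create no self-loop or double edge with probability at least $(1-k/N)^M$, and conditioning on this event gives the original model. For $M\le2\bar M$ this probability is at least $e^{-Cqk^2}\ge c$. Convergence in probability therefore carries over.

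Let $S_n$ be the walk on the unrewired ring, with step variance $\sigma^2=(k+1)(k+2)/12$. We *absorb* it at the first time $T$ at which it traverses a cut edge. For a start at $y$, let $G(y,i)$ be the mean number of visits to $i$ before $T$, and set

$$h(y,f)=\frac{G(y,i_f)}{k},\qquad g(y,i)=\frac{\rho\sigma^2}{2}G(y,i).$$

Then $h(y,f)$ is the probability of absorption at the cut $f$, and $K_{ef}=h(y_e,f)$ is a stochastic $M\times M$ matrix.

Let $P_0$ be the transition matrix restricted to the uncut edges, so that $G=(I-P_0)^{-1}$. Stationarity reads $\pi=\pi P_0+\sum_ew_e\delta_{y_e}$ with $w_e=\pi_{i_e}/k$. Hence $\pi=\sum_ew_eG(y_e,\cdot)$ and $w=wK$. Rescaling $w$ to a vector $W$ with sum $\bar M$ gives

$$W_f=\sum_eW_e\,h(y_e,f),\qquad V_i:=\sum_eW_e\,g(y_e,i),\qquad N\pi_i=\frac{V_i}{N^{-1}\sum_jV_j}. \tag{III.1}$$

In particular, $\pi$ is unique whenever $W$ is.

### B. The ring with absorbing cuts

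We lift the walk to $\mathbb Z$. Its symbol $\varphi(\theta)=\frac2k\sum_{r=1}^{k/2}\cos r\theta$ satisfies, uniformly in $k$ and $|\theta|\le\pi$,

$$1-\varphi\asymp\min(1,k^2\theta^2),\qquad 1-\varphi=\sigma^2(1-\cos\theta)\big(1+O(k^2\theta^2)\big).$$

Thus $1/(1-\varphi)$ and $1/[\sigma^2(1-\cos\theta)]$ differ by a bounded amount. The potential kernel [13] therefore obeys

$$\kappa(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos j\theta}{1-\varphi(\theta)}\,d\theta=\frac{|j|}{\sigma^2}+O(1).$$

Both $S_n$ and $\kappa(S_n-i)-\#\{m<n:S_m=i\}$ are martingales. For a stopping time $T'$ of finite mean this gives

$$\sigma^2E_y\#\{n<T':S_n=i\}=2E_y(S_{T'}-i)^+-2(y-i)^++O(k^2). \tag{III.2}$$

If $T'\le T$ and $i=i_f$, the left side is at most $\sigma^2k=O(k^3)$. Using bounded stopping times and passing to the limit, we draw two conclusions.

Firstly, Markov's inequality gives, for $y\le i_f+k/2$,

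$$P_y(\text{reach }[i_f+d,\infty)\text{ before absorption})\le Ck^3/d, \tag{III.3}$$

and likewise to the left.

Secondly, the main term on the right of (III.2) is 2-Lipschitz in $i$. On $\mathbb Z$ we thus have $\sigma^2G(y,i)\le2d_i+Ck^3$, where $d_i$ is the distance from $i$ to the nearest cut.

Now divide the two arcs between $y$ and $i$ into blocks of length $C'k^3$, with $C'$ a large integer. Let $n(y,i)$ be the smaller of the two numbers of blocks that contain a cut. By (III.3), every third occupied block reduces the survival probability by a factor of at least two. Further turns around the ring add a geometric series. Therefore

$$g(y,i)\le C(1+\rho d_i)\,2^{-n(y,i)/3},\qquad h(y,f)\le C\,2^{-n(y,i_f)/3}. \tag{III.4}$$

Blocks are occupied independently with probability at least $c\rho k^3$, and $\rho d_i$ has exponential tails. For each $p\ge1$ it follows that

$$\mathbb E\,g(y,i)^p\le C_pe^{-c\rho|y-i|},\qquad \mathbb E[h(y,f)\mid f\text{ is cut}]\le Ce^{-c\rho|y-i_f|}. \tag{III.5}$$

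Define $W^0_f=\rho\sum_yh(y,f)$ and $m_j(i)=\rho\sum_yg(y,i)^j$. By (III.5) and Minkowski's inequality, for all fixed $j,p\ge1$,

$$\frac1{\bar M}\sum_f(W_f^0)^p=O_P(1),\qquad \frac1N\sum_im_j(i)^p=O_P(1). \tag{III.6}$$

### C. Isolated cuts

For weak rewiring we measure positions in units of $1/\rho$. Consider configurations whose cuts converge locally to distinct points. A *cell* is the arc between consecutive cuts, and $f_\pm$ denote the neighbors of a cut $f$. Constants in this subsection may depend on the limiting positions.

The *gate* of $f$ consists of the nodes within $k/2$ lattice sites of $i_f$. The walk cannot jump over it. By (III.3), a walk started in the gate travels a fixed rescaled distance with probability $O(\rho k^3)=O(\varepsilon)$. For $z$ in the gate, and $i$ converging to an interior point of a cell, we obtain

$$h(z,f)=1-O(\varepsilon),\qquad g(z,i)=O(\varepsilon). \tag{III.7}$$

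Let $y$ and $i$ converge to interior points of the cell $(0,L)$ between $f$ and $f_+$. Stop the walk when it enters either gate. Optional stopping, (III.2) and (III.7) give

$$h(y,f)\to1-\frac yL,\qquad h(y,f_+)\to\frac yL,\qquad g(y,i)\to\frac{\min(y,i)\,\big(L-\max(y,i)\big)}{L}. \tag{III.8}$$

For other cuts, and for $i$ inside other cells, the limits are zero.

*Leakage for $k\ge4$.* From the gate of $f$, the walk travels a small fixed rescaled distance to either prescribed side with probability at least $c\varepsilon$. We check this separately for bounded and large $k$.

For bounded $k\ge4$, there are at least two edges in each direction. The walk therefore leaves the gate on the prescribed side with probability at least $c$, and the gambler's ruin estimate supplies a factor $c\rho\asymp\varepsilon$.

For large $k$, apply (III.2) at $i=i_f$, stopping at absorption or on leaving a small rescaled interval around $i_f$. The left side is $\sigma^2k(1-O(\varepsilon))$, so $E_z(S_{T'}-i_f)^+\ge ck^3$. Absorbed paths contribute at most $k/2$. Exit to the right thus has probability at least $c\rho k^3$, and the left side is symmetric.

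Together with (III.7) and (III.8), this shows $h(z,f_\pm)\asymp\varepsilon$, and $g(z,i)\asymp\varepsilon$ for $i$ inside an adjacent cell. The strong Markov property at the first entrance to the two relevant gates now yields

$$\begin{aligned}h(y,f)&\asymp\varepsilon\,[h(y,f_-)+h(y,f_+)]&&\text{for }y\notin(f_-,f_+),\\ g(y,i)&\asymp\varepsilon\,[h(y,f)+h(y,f_+)]&&\text{for }y\notin(f,f_+),\ i\text{ inside }(f,f_+).\end{aligned}\tag{III.9}$$

Both estimates are uniform in $y$.

### D. The local limit

The neighborhood of a typical node converges, in the sense of [14], to a tree of *lines*.

- For weak rewiring, a line is a copy of $\mathbb R$ with independent unit Poisson processes of cuts and tips. The functions $h,g$ are the limits (III.8).
- For fixed parameters, a line is a copy of $\mathbb Z$ with independently cut edges and independent Poisson($\rho$) numbers of tips at the sites. The functions $h,g$ belong to the absorbed walk. Here $\int dy$ stands for $\rho\sum_y$.

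The root node is the origin of a line. Every tip $e$ carries a further independent line with its cut $e$ placed at the origin. On $\mathbb Z$ this means that a uniformly chosen edge leaving the origin is forced to be cut.

To see the convergence, start from a uniform node and reveal the cuts and tips within $\ell/\rho$ sites. Repeat this around the tail belonging to each revealed tip, for a fixed number of generations. Each ring edge is independently cut and given a tip in a prescribed set of $m$ nodes with probability $qm/N$. The Poisson limit theorem gives the stated processes, and the tails of the revealed tips are uniformly placed.

Only $O_P(1)$ arcs are opened, each covering a fraction $O(1/\bar M)$ of the ring. With probability tending to one, they are disjoint and no further shortcut joins them. Conditioning on earlier arcs changes the intensities by a factor $1+o(1)$. The same argument gives two independent trees for two independent uniform nodes.

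By Skorokhod's theorem we fix a coupling in which both neighborhoods converge almost surely. Then $h$ and $g$ converge as well, by (III.8) or, for fixed parameters, by (III.4). We will use two facts.

**(L1)** If a quantity at each root converges in probability to a function of its tree, then its empirical distribution converges in probability. Indeed, independence of the two trees makes the variance of every bounded continuous empirical average vanish.

**(L2)** A set of at most $\delta\bar M$ cuts, possibly depending on the network, meets a fixed finite neighborhood with a probability that vanishes as $N\to\infty$ and then $\delta\to0$. Indeed, the number of cuts within $\ell/\rho$ sites of a given tail or tip has bounded second moment. By Cauchy–Schwarz, only $O_P(\sqrt\delta\,\bar M)$ cuts see the set in one generation. We iterate this and note that each tail or tip is directly seen by $O(1/\rho)$ nodes.

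By (L1), for each $j\ge1$,

$$\tau_{j,N}:=\frac1N\sum_{y,f}h(y,f)^j\ \longrightarrow\ \tau_j:=\mathbb E\sum_fh(0,f)^j$$

in probability. These limits satisfy

$$\tau_1=1,\qquad \tau_j\le\tau_2<1\ \ (j\ge2),\qquad \tau_j\le C/j. \tag{III.10}$$

For weak rewiring, $\tau_j=2/(j+1)$. For fixed parameters, let $D$ be the larger of the distances to the first cuts beyond $k$ and beyond $-k$. By gambler's ruin, the walk is absorbed on an edge ending in a positive site with probability at least $c/D$, and likewise for a negative site. Thus $\max_fh(0,f)\le1-c/D$ and $\tau_j\le\mathbb E(1-c/D)^{j-1}$. Since $\mathbb ED<\infty$, (III.10) follows.

## IV. Locality of the influence

Local convergence alone does not determine a stationary distribution. We must also show that a bounded number of iterations of (III.1) approximates it.

Throughout Subsections A and B, expectations in the finite network are conditional on the cuts. The rows of $K$ are then independent and identically distributed, with mean $u=W^0/\bar M$. Write $K=\mathbf1u+R$. Since $R\mathbf1=0$, the iterates are

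$$W^t:=W^0K^t=\bar M\sum_{s=0}^tuR^s,\qquad V_i^t:=\sum_eW^t_e\,g(y_e,i). \tag{IV.1}$$

Every stationary $W$ satisfies $W(I-R)=\bar Mu$.

### A. Two determinants

Let $H$ be either $h$ or $g$, and let $H^\circ$ be the matrix with centered rows $H(y_e,\cdot)-\mathbb EH(y_e,\cdot)$. Consider the polynomials

$$F(z)=\det(I-zR),\qquad A(z)=F(z)\,z\,u(I-zR)^{-1}H^\circ .$$

By the Schur complement formula and multilinearity, their coefficients are sums over sets $Q$ of cuts:

$$F_r=(-1)^r\sum_{|Q|=r}\det R_{QQ},\qquad A_r(i)=(-1)^r\sum_{|Q|=r}\det\begin{pmatrix}R_{QQ}&H^\circ_{Qi}\\u_Q&0\end{pmatrix}.$$

Terms with different $Q$ are orthogonal, because some centered row occurs in exactly one of them.

An $r\times r$ matrix with independent, identically distributed centered rows of covariance $\Sigma$ has mean squared determinant $r!\det\Sigma$. By Hadamard's inequality this is at most $r!\prod_a\Sigma_{aa}$. The variances of the entries in a row of $R$ sum to at most $\tau_{2,N}$. For $A_r$, we first expand along the last row and use Cauchy–Schwarz. Summing over $Q$ and $i$ gives

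$$\mathbb EF_r^2\le\tau_{2,N}^{\,r},\qquad \mathbb E\|A_r\|^2\le r^2\tau_{2,N}^{\,r-1}\,\Theta^2,\qquad \Theta^2:=\|u\|^2\,\frac1N\sum_y\|H(y,\cdot)\|^2, \tag{IV.2}$$

where all norms are Euclidean.

Choose $r_0>1$ with $r_0^2\tau_2<1$. Then the suprema of $|F|$ and $\|A\|/\Theta$ over $|z|\le r_0$ are $O_P(1)$. By Montel's theorem, $F$ is tight as a random analytic function on $|z|<r_0$.

### B. Absence of zeros

The matrices $K$ and $R$ induce the same map modulo constant vectors. Hence $\operatorname{tr}R^r=\operatorname{tr}K^r-1$. For fixed $r$, we expand the first two moments of $\operatorname{tr}K^r$ in closed walks on the cuts and group the terms by the directed graph they form.

Suppose this graph has $v$ vertices, one of which has distinct successors $f,f'$. Its row contributes at most $N^{-1}\sum_yh(y,f)h(y,f')$, whose sum over $f,f'$ is at most one. Every other row contributes at most $\max_fu_f$. The total is at most $M^{v-2}(\max_fu_f)^{v-1}$. This tends to zero in probability, since (III.6) gives $\max_fu_f=O_P(\bar M^{-1+1/p})$ for every $p$.

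In the remaining terms, each walk runs $j$ times around a cycle of length $d$, with $dj=r$. Two such cycles are disjoint or coincide, in the latter case with $d$ possible relative shifts. Requiring distinct labels costs only $O(\max_fu_f)$. Thus, in probability,

$$\mathbb E\operatorname{tr}K^r\to\sum_{dj=r}\tau_j^d,\qquad \operatorname{Var}\operatorname{tr}K^r\to\sum_{dj=r}d\,\tau_{2j}^d .$$

Since $\tau_1=1$, we obtain $\mathbb E|\operatorname{tr}R^r|\le b_r+o_P(1)$, where

$$b_r=\sum_{dj=r,\ j\ge2}\tau_j^d+\sum_{dj=r}\sqrt d\,\tau_{2j}^{d/2}.$$

Summing first over $d$ and using (III.10) shows that $\sum_rb_r/r<\infty$.

Take any subsequential limit in law $(F_\infty,t_1,t_2,\dots)$ of $F$ and these traces. By Fatou's lemma, $\sum_r|t_r|/r<\infty$ almost surely. Newton's identities pass to the limit, so

$$F_\infty(z)=\exp\Big(-\sum_{r\ge1}\frac{t_rz^r}{r}\Big),\qquad|z|<1 .$$

By continuity, $|F_\infty|\ge\exp(-\sum_r|t_r|/r)>0$ on the closed unit disc.

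Consequently, for each $\eta>0$ there is $\delta>0$ such that, for large $N$, $|F|\ge\delta$ on $|z|\le1+\delta$ with probability at least $1-\eta$. Otherwise some subsequential limit would vanish in the closed unit disc with positive probability.

On this event $R$ has spectral radius below one. Hence $W=\bar M\sum_{s\ge0}uR^s$ is unique, which proves the uniqueness claims. Cauchy's estimate for $A/F$ gives

$$\|uR^sH^\circ\|\le\delta^{-1}(1+\delta)^{-s}\sup_{|z|\le r_0}\|A(z)\| .$$

By (III.6), $\Theta^2$ is $O_P(1/\bar M)$ for $H=h$ and $O_P(1/(\rho\bar M))$ for $H=g$. Summing over $s$, we find $\|W^t\|^2/\bar M=O_P(1)$ and, for every $\eta>0$,

$$\lim_{t\to\infty}\limsup_{N\to\infty}\ \mathbb P\Big(\frac{\|W-W^t\|^2}{\bar M}+\frac{\|V-V^t\|^2}{N}>\eta\Big)=0. \tag{IV.3}$$

### C. The limit law

On the tree, define $W_f^0=\int h(y,f)\,dy$ and $W^{t+1}_f=\sum_eW^t_eh(y_e,f)$, summing over the tips on the line of $f$. For the cut placed at the origin of a line, translation invariance gives $\mathbb E\int h(y,f)^jdy=\tau_j$. In particular $\mathbb EW^0=1$.

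Thus $W^t$ is a martingale if at time $t$ we know the cuts up to generation $t$ and the tips before generation $t$. The variance formula for Poisson sums gives $\mathbb E(W^{t+1})^2=\mathbb E(W^0)^2+\tau_2\mathbb E(W^t)^2$. Hence $W^t$ converges in $L^2$ to a fixed point of a smoothing transformation [15]:

$$W_f=\sum_eW_e\,h(y_e,f),\qquad \mathbb EW=1,\qquad \mathbb EW^2=\frac{\mathbb E(W^0)^2}{1-\tau_2}. \tag{IV.4}$$

At the root we set

$$V=\sum_eW_e\,g(y_e,0),\qquad X=V/\mathbb EV. \tag{IV.5}$$

The corresponding $V^t$ converge to $V$ in $L^2$. For fixed parameters we denote $X$ by $X_{k,q}$.

We now show that the network quantities converge to these tree quantities. For $W^0$ this follows from the convergence of $h$, with distant $y$ controlled by (III.5) and (L2). Suppose it holds for $W^t$. In the sum defining $W^{t+1}_f$, the finitely many tips within $\ell/\rho$ sites give the required limit. The other tips contribute, on average over $f$, at most

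$$\Big(\frac{\|W^t\|^2}{\bar M}\Big)^{1/2}\Big(\frac1{\bar M}\sum_e\Big[\sum_{f:\,\rho|i_f-y_e|>\ell}h(y_e,f)\Big]^2\Big)^{1/2}.$$

By (III.5), this vanishes in probability as $\ell\to\infty$, uniformly in large $N$. By (L2), the resulting error is negligible in any fixed neighborhood. This completes the induction. The same argument with $g$ applies to $V^t$. Finally, (IV.3) and (L2) give convergence in probability of $W$ at every cut of the tree and of $V$ at the root.

To pass to moments, we bound $N^{-1}\sum_i(V_i^t)^3$. Expand the cube in three paths of cuts and average over the tips. A cut that ends $j\ge1$ of the paths contributes at most $m_j(i)/\bar M$. Any other cut contributes at most $W_f^0/\bar M$, where $f$ is one of its successors. Every distinct cut thus carries one factor $1/\bar M$. The sum is bounded by finitely many products of empirical moments, which are $O_P(1)$ by (III.6) and Hölder's inequality.

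With (L1), the first two empirical moments of $V^t$ therefore converge. By (IV.3), so do those of $V$. Equation (III.1) now gives, in probability,

$$\frac1N\sum_i\delta_{N\pi_i}\Rightarrow\operatorname{Law}(X),\qquad N\sum_i\pi_i^2\to\mathbb EX^2. \tag{IV.6}$$

This proves the convergence statements for both weak rewiring and fixed parameters.

## V. Exact solution for weak rewiring

### A. The weight of a shortcut

The two cells next to a cut have independent standard exponential lengths $a,b$. They contain a Poisson($a+b$) number of tips. By (III.8), each tip passes on an independent fraction $U_e$ of its weight, uniform on $[0,1]$. Thus $W=\sum_eU_eW_e$.

Set $\psi(s)=1-\mathbb Ee^{-sUW}$. Then

$$\mathbb Ee^{-sW}=\mathbb Ee^{-(a+b)\psi(s)}=(1+\psi(s))^{-2},\qquad s\psi(s)=\int_0^s\big(1-\mathbb Ee^{-tW}\big)\,dt.$$

As in the model of force chains of [16], uniform fractions turn the fixed point equation into a differential equation. Here it reads

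$$s\psi'=1-\psi-\frac1{(1+\psi)^2}=\frac{\psi(1-\psi-\psi^2)}{(1+\psi)^2}. \tag{V.1}$$

Since $\psi'>0$, we have $\psi<\gamma$. Separating variables gives

$$\frac{d\log s}{d\psi}=\frac1\psi+\frac{1+2/\sqrt5}{\gamma-\psi}-\frac{1-2/\sqrt5}{\gamma^{-1}+\psi}.$$

The condition $\psi'(0)=\mathbb E(UW)=1/2$ fixes the constant of integration, and we obtain (II.3). In particular $\psi(\infty)=\gamma$, so

$$\mathbb P(W=0)=(1+\gamma)^{-2}=\frac{3-\sqrt5}2. \tag{V.2}$$

Since $W^0=(a+b)/2$ and $\tau_2=2/3$, Eq. (IV.4) gives $\mathbb EW^2=9/2$.

### B. The influence of a node

The distances $a,b$ from the root to the nearest cuts are again independent standard exponentials. By (III.8),

$$V=\frac{ab}{a+b}\sum_eU_eW_e,$$

with a Poisson($a+b$) number of terms. Hence $\mathbb EV=\mathbb E(ab)/2=1/2$ and $X=2V$. This proves (II.2), and $\mathbb P(X=0)=\mathbb Ee^{-\gamma(a+b)}=(3-\sqrt5)/2$.

The sum $a+b$ has third moment $24$ and is independent of the uniform variable $a/(a+b)$. Therefore $\mathbb E[a^2b^2/(a+b)]=24/30$, and

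$$\mathbb EX^2=\mathbb E(ab)^2+4\,\mathbb E\frac{a^2b^2}{a+b}\;\mathbb EU^2\;\mathbb EW^2=4+4\cdot\frac45\cdot\frac13\cdot\frac92=\frac{44}5. \tag{V.3}$$

Finally, put $\vartheta=(1+2/\sqrt5)^{-1}=5-2\sqrt5$. By (II.3), $s^\vartheta(\gamma-\psi(s))$ is bounded and has a positive limit as $s\to\infty$. Since $\vartheta<1$, the variable $(a+b)^{1+\vartheta}(ab)^{-\vartheta}$ is integrable. Dominated convergence in (II.2) gives $\mathbb E[e^{-sX};X>0]\sim cs^{-\vartheta}$. By Karamata's Tauberian theorem [17], this is equivalent to $\mathbb P(0<X\le t)\sim ct^\vartheta/\Gamma(1+\vartheta)$. Theorem 1 is proved.

## VI. The ordering of small influences

### A. Levels

Assume weak rewiring and $k\ge4$. On the tree, call $e$ a *child* of $f$ if its tip lies in a cell adjacent to $f$. Let $\mathcal D(f)$ consist of $f$ and all its descendants.

For the cut at the origin of a line, this is a branching process with generating function $(2-s)^{-2}$. Its extinction probability is the smallest root of $s(2-s)^2=1$, namely $p_0=(3-\sqrt5)/2$. Extinction implies $W_f=0$, and by (V.2) the two events have the same probability. Applying this to the children of any cut shows that, almost surely, $W_f>0$ exactly when $\mathcal D(f)$ is infinite.

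We define the *level* $\nu(f)$ recursively. It is zero if $\mathcal D(f)$ is infinite. For $j\ge1$, we have $\nu(f)\le j$ if $\nu(f)=0$ or some $e\in\mathcal D(f)$ has a neighbor $e_\pm$ of level at most $j-1$.

Every subsequence has a further subsequence along which the convergence in Section IV C holds almost surely at all cuts. We work along it, and $W,V$ now denote the network quantities. Inserting (III.8) and (III.9) into (III.1) gives

$$W_f\asymp\sum_{e\text{ child of }f}W_e+\varepsilon\,(W_{f_-}+W_{f_+}). \tag{VI.1}$$

Here the contributions of the children to $\varepsilon W_{f_\pm}$ are absorbed in the first term. If $\mathcal D(f)$ is finite, iteration gives

$$W_f\asymp\varepsilon\sum_{e\in\mathcal D(f)}(W_{e_-}+W_{e_+}). \tag{VI.2}$$

We claim that $\nu(f)\ge j$ implies $W_f=O(\varepsilon^j)$, and that $\nu(f)\le j$ implies $W_f\ge c\varepsilon^j$. For $j=0$, this holds because $W_f$ has a finite limit, which is positive at level zero. Equation (VI.2) carries both statements from $j-1$ to $j$. Thus $W_f\asymp\varepsilon^{\nu(f)}$ whenever the level is finite.

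For the root $i$, lying between $f$ and $f_+$, the same estimates give

$$N\pi_i\asymp V_i\asymp\sum_{y_e\in(f,f_+)}W_e+\varepsilon\,(W_f+W_{f_+}). \tag{VI.3}$$

Let $\nu$ be the minimum of $1+\nu(f)$, $1+\nu(f_+)$ and the levels of the cuts whose tips lie in this cell. If $\nu<\infty$, then $N\pi_i\asymp\varepsilon^\nu$.

### B. Populations of the levels

Assign to each tip the level of its cut. Number the cells on either side of $f$ by $0,1,2,\dots$. Then $\nu(f)>j$ holds exactly when, for every $n\le j$, all tips in the two cells numbered $n$ have level greater than $j-n$.

For $j=0$ this follows from the definition. For $j\ge1$, the event says that all children have level greater than $j$ and both neighbors have level greater than $j-1$. By induction, each neighbor imposes the stated conditions on its far side and only weaker ones on its near side.

Write $\tilde p_j=\mathbb P(\nu(f)>j)$. A cell of exponential length contains no tip of level at most $j$ with probability $(2-\tilde p_j)^{-1}$. Different cells are independent, so

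$$\tilde p_j=\prod_{n=0}^j(2-\tilde p_n)^{-2}. \tag{VI.4}$$

This gives the recursion (II.4). The function $p(2-p)^2$ increases on $[0,2/3]$, and $\tilde p_j\le p_0<2/3$. Hence $\tilde p_j=p_j$. Equation (VI.4) also shows that $p_j\to0$, so all levels are finite.

For the root, $\nu>j$ requires level greater than $j$ for the tips in its own cell. That cell has length $a+b$, which gives the factor $(2-p_j)^{-2}$. The further cells on both sides give $\prod_{n<j}(2-p_n)^{-2}$. Thus $\mathbb P(\nu>j)=p_j$ as well.

By (VI.3), the indicator of the event in Theorem 2 converges at the root to the indicator of $\{\nu=j\}$. Fact (L1) completes the proof of Theorem 2.

## VII. Recovering the mean field

It remains to prove the two limits in Theorem 3. Given a sequence of parameters with $qk^4\to0$, choose $N$ so large for each term that $\bar M\to\infty$ and the errors in (IV.6) tend to zero. Theorem 1 then gives the first limit.

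For the second, let $qk^4\to\infty$, which forces $k\to\infty$. Constants are now independent of $k$ and $q$. On $\mathbb Z$ with independent cuts, put

$$Y=\sum_yG(y,0),\qquad \alpha=q^2\,\mathbb EY^2,\qquad \beta=\frac qk\,\mathbb E\sum_yG(y,0)^2 .$$

Equation (IV.5) gives

$$\mathbb EX_{k,q}^2=\frac{\alpha+\beta\,\mathbb EW^2}{(q\,\mathbb EY)^2}. \tag{VII.1}$$

Forcing a cut only decreases $G$, so $\mathbb E(W^0)^2\le\alpha$ and $\tau_2\le\beta$. Reversing all edges shows that $Y$ has the law of the mean lifetime $E_0T$. Averaged over the cuts, $\mathbb P(T>t)\ge(1-q)^t$, so $q\mathbb EY\ge1$. For $\beta<1$ we obtain

$$1\le\mathbb EX_{k,q}^2\le\frac{\alpha}{1-\beta}. \tag{VII.2}$$

*The lifetime.* For large $k$ we have $|\varphi|\le1-c\min(1,k^2\theta^2)$ and $\int\varphi^2=2\pi/k$. Hence the free walk returns to its start at time $n\ge1$ with probability at most $C/(k\sqrt n)$. Among $n$ steps, the mean number of ordered pairs using the same directed edge is therefore at most $n+Cn^{3/2}/k^2$.

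By the Markov and Cauchy–Schwarz inequalities, these steps use at least $c\min(n,k^2\sqrt n)$ distinct edges with probability at least $1/2$. Apply this to $m$ successive stretches of $\lceil m/q\rceil$ steps. For $qk^4\ge1$ we find

$$\mathbb P(T>2m^2/q)\le2^{-m}+e^{-c\sqrt m}. \tag{VII.3}$$

*The bound on $\alpha$.* Run two independent walks from the origin for $t$ and $t'$ steps, and let $D_{t,t'}$ be the number of distinct edges they use. Then

$$\alpha=q^2\sum_{t,t'\ge0}\mathbb E(1-q)^{D_{t,t'}} .$$

Counting repeated edges as above gives

$$0\le\mathbb E(1-q)^{D_{t,t'}}-(1-q)^{t+t'}\le Cq\Big[\frac{(t+t')^{3/2}}{k^2}+\frac1k\Big].$$

For fixed $s$, the terms with $t,t'\le s/q$ thus contribute at most $1+o(1)$. Every other summand is at most $\mathbb P(T>\max(t,t'))$. By (VII.3), their total contribution vanishes uniformly as $s\to\infty$. Hence $\alpha\to1$.

*The bound on $\beta$.* Equation (III.2) and Wald's identity give

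$$G(y,0)\le G(0,0)\le C\big(1+\sqrt{E_0T}/k\big).$$

By Cauchy–Schwarz,

$$\beta\le\frac qk\,\mathbb E[Y\,G(0,0)]\le C\sqrt\alpha\,\Big(\frac1k+\frac{\alpha^{1/4}}{k^2\sqrt q}\Big)\to0 .$$

Since $\mathbb EX_{k,q}=1$, Eq. (VII.2) completes the proof of Theorem 3.

## VIII. Summary and discussion

We have determined how the nodes of a large directed small world contribute to the state it relaxes to. For weak rewiring, nodes that receive a shortcut act as almost perfect absorbers and divide the ring into cells. A cell retains influence of order $1/N$ per node only if it contains the tip of a shortcut whose branching process survives. The golden ratio is the survival probability of that process. For $k\ge4$, the other cells gain influence by leakage past cuts, at the cost of one factor $qk^4$ per crossing.

The dependence on $q$ is discontinuous at the regular ring. For fixed $k$ and $N\to\infty$, the variance factor $N\sum_i\pi_i^2$ equals $1$ at $q=0$ but tends to $44/5$ as $q\downarrow0$. At $q=1$ we have $G=I$, and Eqs. (IV.4) and (VII.1) give $k/(k-1)\le2$. Weakly rewired networks thus average their initial states less efficiently than either the ring or the fully randomized network.

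The results are asymptotic and give no rates of convergence. The mean field limit $qk^4\to\infty$ was taken after $N\to\infty$, and for intermediate $qk^4$ we have characterized the law without solving it in closed form. Theorem 2 excludes $k=2$, where a cut cannot be crossed in one direction. The largest and smallest influences depend on rare parts of the network and remain open.

## References

[1] A. Arenas, A. Díaz-Guilera, J. Kurths, Y. Moreno, and C. Zhou, Phys. Rep. **469**, 93 (2008).

[2] B. Golub and M. O. Jackson, Am. Econ. J. Microecon. **2**, 112 (2010).

[3] N. Masuda, Y. Kawamura, and H. Kori, New J. Phys. **12**, 093007 (2010).

[4] D. J. Watts and S. H. Strogatz, Nature **393**, 440 (1998).

[5] C. Grabow, S. Grosskinsky, J. Kurths, and M. Timme, Phys. Rev. E **91**, 052815 (2015), arXiv:1507.04624; see also C. Grabow, S. Grosskinsky, and M. Timme, arXiv:1112.1728.

[6] N. Masuda, Y. Kawamura, and H. Kori, *Analysis of relative influence of nodes in directed networks*, arXiv:0907.0901.

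[7] C. Bordenave, P. Caputo, and J. Salez, Probab. Theory Relat. Fields **170**, 933 (2018).

[8] L. Addario-Berry, B. Balle, and G. Perarnau, *Diameter and stationary distribution of random r-out digraphs*, Electron. J. Combin. **27** (2020).

[9] Y. Alimohammadi, S. Işık, and A. Saberi, *Local limits of small world networks*, preprint (2025).

[10] G. Meunier and S. O'Rourke, *Limiting spectral distribution for the adjacency matrix of the Watts–Strogatz random graph*, arXiv:2607.28817.

[11] C. Bordenave, D. Chafaï, and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).

[12] S. Coste, *Sparse matrices: convergence of the characteristic polynomial seen from infinity*, arXiv:2106.00593.

[13] F. Spitzer, *Principles of Random Walk*, 2nd ed. (Springer, 1976).

[14] D. Aldous and J. M. Steele, *The objective method*, in *Probability on Discrete Structures* (Springer, 2004).

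[15] R. Durrett and T. M. Liggett, Z. Wahrsch. Verw. Gebiete **64**, 275 (1983).

[16] S. N. Coppersmith, C.-h. Liu, S. Majumdar, O. Narayan, and T. A. Witten, Phys. Rev. E **53**, 4673 (1996).

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Sec. XIII.5.
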